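\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem{answer}{Result}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{Recovering Large Market Equilibria From Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equilibrium of a large Fisher market is often approximated by solving a simplified market and lifting the solution. Kroer, Peysakhovich, Sodomka and Stier-Moses bounded the regret, envy and other linear properties of the lifted solution, and left open how far it can be from the true equilibrium. We sharpen their bounds and answer this question. For every abstraction and every $q\ge1$, the relative errors in prices and utilities have weighted $2q$-norm $O(\sqrt{q\Err_q})$, where $\Err_q$ is a price-weighted $q$-norm of the valuation error. This bound is tight and does not depend on the size of the market. When valuations have relative error at most $\eps$, we characterize exactly which pairs of true and abstract prices can occur. With $n$ equal budgets and $K$ representative buyers or items, the worst-case error in the logarithm of a single price or utility is $\Theta(\min\{K\eps,\sqrt{\eps\log(1+n^2\eps)}\})$.
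\end{abstract}

\section{Introduction}

Market equilibria are used to divide goods fairly and to predict prices in advertising markets. At the scale of these applications, the valuation matrix $V$ is usually too large to work with and only partly known. Kroer et al.\ (2019) proposed replacing it with an \emph{abstraction} $\hat V$, obtained by clustering or low-rank approximation, and using the equilibrium of $\hat V$ in the original market. In this paper we determine how much of the true equilibrium this procedure recovers.

The main theorem of Kroer et al.\ covers properties that are \emph{linear and quantified over a fixed set} (LQFS), such as no regret, no envy and proportionality. It says that they survive abstraction up to an additive error governed by $\max_i\|v_i-\hat v_i\|_1$. The theorem has two limitations.

First, it charges each buyer for her valuation error on the entire supply, although a typical buyer receives a $1/n$ share. If valuations are off by $1\%$, the bound can exceed her whole utility once there are more than a hundred buyers.

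Second, prices and equilibrium utilities are not LQFS. The theorem does not say whether a predicted price is accurate, or whether a buyer gets roughly what the exact mechanism would have given her. Remark~1 of Kroer et al.\ leaves the distance to the true equilibrium as an open problem. Their experiments report price accuracy, total welfare and the Pareto gap without guarantees.

We remove both limitations. The first needs only a more careful version of their argument. The second is our main contribution. We compare the flow of money in the two equilibria and deduce that errors of size $\eps$ in valuations produce errors of size $\sqrt\eps$ in prices and utilities, with Gaussian tails. Consequently even the worst of $n$ buyers is off by only $O(\sqrt{\eps\log n})$. For clustered markets there is also a bound that is linear in $\eps$ and depends only on the number of clusters. We give matching lower bounds, and we extend the upper bounds to quasi-linear markets.

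\section{Related Work}

The qualitative behavior of linear markets under perturbation is well understood. Megiddo and Vazirani (2007) prove continuity of Fisher equilibrium prices, and Bonnisseau and Florig (2005) study local Lipschitz continuity in linear exchange economies. Cheung et al.\ (2018) give quantitative perturbation bounds for CES markets, which deteriorate as utilities become linear. We seek bounds that are uniform over all linear markets.

Uncertain valuations have also been studied through robust equilibria (Murray et al.\ 2020) and through envy bounds for indivisible items (Dang et al.\ 2026). The standard route to closeness of equilibria is strong convexity of the Eisenberg-Gale program or its dual (Gao and Kroer 2020, Liao et al.\ 2022). It yields mean-square bounds, and the case $q=1$ of our Theorem~\ref{thm:main} is of this kind. For one buyer out of $n$, a mean-square bound gives only $O(\sqrt{n\eps})$.

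The closest technical work concerns densest subgraphs. Following Sawlani and Wang (2020), Christiansen et al.\ (2024, Theorem~12) show that a fractional orientation that is locally fair up to a factor $1+\delta^2/(128\log n)$ approximates every local density within $1+\delta$. By the correspondence in Chan and Xue (2024), this is a bound of order $\sqrt{\eps\log n}$ for markets in which each buyer wants two items and values them equally. Our proof of Theorem~\ref{thm:worst} uses their idea that level sets must grow geometrically. We add general valuations, errors that vary across items and have no uniform bound, sharp constants, the dependence on the size of the abstraction, and lower bounds.

We borrow three further ideas. Testing an inequality against powers is standard in elliptic regularity (Moser 1960). The moment recursion in Theorem~\ref{thm:exact} is a multiplicative analogue of concentration by size-biased couplings (Ghosh and Goldstein 2011). Example~\ref{ex:gauss} uses the classical discrete distribution with lognormal moments (Leipnik 1981).

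\section{Market Equilibrium in Fisher Markets}

There are $n$ buyers and $m$ divisible items. We normalize each supply to $1$ and the budgets $B_i>0$ to sum to $1$. Buyer $i$ has utility $u_i(x_i)=v_i\cdot x_i$. Valuation matrices are nonnegative and have no zero row or column.

\begin{defn}
Prices $p$ and an allocation $X$ of the entire supply form an \emph{Eisenberg-Gale (EG) equilibrium} if there are multipliers $\beta_i>0$ such that, for all $i$ and $j$,
\[
p\cdot x_i=B_i,\qquad \beta_iv_{ij}\le p_j,\qquad x_{ij}>0\ \Rightarrow\ \beta_iv_{ij}=p_j .
\]
\end{defn}

An EG equilibrium exists, and its prices and utilities are unique (Eisenberg and Gale 1959). The prices are positive and sum to $1$, and $u_i(x_i)=B_i/\beta_i$. We treat prices and budgets as measures. For example, $p(r\ge t)$ is the sum of $p_j$ over the items with $r_j\ge t$.

Kroer et al.\ compute EG equilibria, but their definitions also admit other equilibria with supply-aware buyers. The prices of those are not unique even when $\hat V=V$, so our comparisons of equilibria concern EG equilibria.

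\section{Abstractions of Markets}

Let $(p,X,\beta)$ and $(\hat p,\hat X,\hat\beta)$ be EG equilibria for $V$ and $\hat V$ with the same budgets. Write $\Delta V=V-\hat V$, $\|\Delta V\|_{1,\infty}=\max_i\|\Delta v_i\|_1$ and $\hat u_i(x)=\hat v_i\cdot x$. We compare the equilibria through the ratios
\[
r_j=\frac{p_j}{\hat p_j},\qquad z_i=\frac{u_i(\hat x_i)}{u_i(x_i)} .
\]
Both utilities in $z_i$ are measured with the true valuations.

\begin{question}[Main Question]
How far from $1$ can the ratios $r_j$ and $z_i$ be?
\end{question}

\begin{defn}
The \emph{error on item $j$} and the \emph{abstraction error of order $q$} are
\[
\eps_j=\max_i\frac{\hat\beta_i|\Delta v_{ij}|}{\hat p_j},\qquad
\Err_q=\Big(\sum_j\hat p_j\eps_j^q\Big)^{1/q},\qquad \Err_\infty=\max_j\eps_j .
\]
\end{defn}

These quantities do not involve the true equilibrium, and they are nondecreasing in $q$. At one end,
\begin{equation}\label{eq:E1}
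\Err_1=\sum_j\max_i\hat\beta_i|\Delta v_{ij}|\le\sum_i\hat\beta_i\|\Delta v_i\|_1,
\end{equation}
where the right side is the welfare bound of Kroer et al. At the other end, $\Err_\infty\le\eps$ whenever $|\Delta v_{ij}|\le\eps\hat v_{ij}$ for all $i,j$.

\begin{answer}[Main Results, Informal Statement]
The LQFS bounds hold with smaller norms of $\Delta V$. Prices and utilities are preserved up to $O(\sqrt{q\Err_q})$ in the $2q$-norm, and this is optimal for every $q$.
\end{answer}

\subsection{Sharper Bounds for LQFS Properties}

We recall the definition of Kroer et al. Fix a set $\mathcal X$ of feasible allocations that does not depend on the valuations. A \emph{per-buyer} LQFS property has weights $\lambda_1,\lambda_2\ge0$ and index sets $I_i$. It requires, for each $X'\in\mathcal X$, that every buyer (or, in the existential version, some buyer) satisfy
\begin{equation}\label{eq:lqfs}
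u_i(\hat x_i)\ge\lambda_1\max_k u_i(\hat x_k)+\lambda_2\min_{l\in I_i}u_i(x'_l).
\end{equation}
A \emph{global} LQFS property has weights $w_i\ge0$ and requires $\sum_iw_iu_i(\hat x_i)\ge\sum_iw_iu_i(x_i')$ for all $X'\in\mathcal X$. Let $\Lambda=\max\{1,\lambda_1+\lambda_2\}$. Their Theorem~1 states that a property holding under $\hat V$ holds under $V$ up to $\Lambda\|\Delta V\|_{1,\infty}$ in the per-buyer case, and up to $\sum_iw_i\|\Delta v_i\|_1$ in the global case.

We count only the error on bundles of limited cost. Define
\[
\|a\|_{[\kappa]}=\max\Big\{\sum_j|a_j|y_j:\ y\in[0,1]^m,\ \hat p\cdot y\le\kappa\Big\}\le\|a\|_1 .
\]

\begin{theorem}\label{thm:lqfs}
Suppose an LQFS property holds under $\hat V$ at some prices $\hat p$ and feasible allocation $\hat X$, not necessarily an EG equilibrium.
\begin{enumerate}
\item A per-buyer property holds under $V$ up to $\Lambda\|\Delta v_i\|_{[2\kappa]}$, where $\kappa$ bounds the cost of each bundle that has positive weight in \eqref{eq:lqfs}.
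\item A global property holds under $V$ up to $\sum_j\big(\max_iw_i(\Delta v_{ij})_++\max_iw_i(-\Delta v_{ij})_+\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $X'$ and a buyer $i$ who satisfies \eqref{eq:lqfs} under $\hat V$. Let $k$ maximize $u_i(\hat x_k)$, let $l\in I_i$ minimize $\hat u_i(x'_l)$, and put $y=\hat x_i-\lambda_1\hat x_k-\lambda_2x'_l$. Then $\hat v_i\cdot y\ge0$. Under $V$, the left side of \eqref{eq:lqfs} minus the right side is at least $v_i\cdot y\ge-\sum_j|\Delta v_{ij}||y_j|$. The vector $|y|/\Lambda$ lies in $[0,1]^m$ and costs at most $2\kappa$, which proves part~1. For part~2, bound $\sum_iw_i\Delta v_i\cdot(x_i'-\hat x_i)$ item by item, using that each column of an allocation sums to at most $1$.
\end{proof}

Neither bound ever exceeds that of Kroer et al. Now return to EG equilibria. With equal budgets, regret, envy and proportionality (comparison with the equal split) all have $\kappa=1/n$. The gain is then a factor $n/2$ when prices and error magnitudes are uniform. In general, H\"older's inequality gives $\hat\beta_i\|\Delta v_i\|_{[\kappa]}\le\kappa^{1-1/q}\Err_q$, so each of these three quantities is at most
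\[
2n^{1/q}\,\Err_q\,\hat u_i(\hat x_i).
\]

We also obtain a bound on the Pareto gap. Every feasible $X'$ has $\sum_i\hat\beta_i\hat u_i(x'_i)\le\sum_j\hat p_j=\sum_i\hat\beta_i\hat u_i(\hat x_i)$. Part~2 therefore gives $\sum_i\hat\beta_i(u_i(x_i')-u_i(\hat x_i))\le2\Err_1$, and a Pareto improvement raises total utility by at most $2\Err_1/\min_i\hat\beta_i$. The counterexample of Kroer et al.\ does not apply, because it gives valued items price zero and so is not an EG equilibrium.

\subsection{Prices and Utilities Under Market Abstractions}

We now state the main theorem. Let $d(x)=\min\{|x-1|,1\}$ be the relative error, capped at $100\%$.

\begin{theorem}[Equilibria Are Preserved Under Abstraction]\label{thm:main}
For all $V$, $\hat V$, budgets and $1\le q<\infty$,
\[
\Big(\sum_j\hat p_j\,d(r_j)^{2q}\Big)^{\frac1{2q}}\le7\sqrt{q\,\Err_q},
\qquad
\Big(\sum_iB_i\,d(z_i)^{2q}\Big)^{\frac1{2q}}\le11\sqrt{q\,\Err_q}.
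\]
\end{theorem}

Two choices of $q$ are of particular interest. For $q=1$, note that $\|p-\hat p\|_1=2\sum_j\hat p_j(1-r_j)_+$. If valuations are scaled so that $\|\hat v_i\|_1\ge1$, then $\hat\beta_i\le1$, and \eqref{eq:E1} gives a bound in the norm used by Kroer et al.:
\begin{equation}\label{eq:l1}
\|p-\hat p\|_1\le14\sqrt{\Err_1}\le14\sqrt{n\|\Delta V\|_{1,\infty}} .
\end{equation}
For $n\ge3$ equal budgets, the choice $q=\ln n$ gives a guarantee for \emph{every} buyer:
\[
d(z_i)\le19\sqrt{\Err_{\ln n}\ln n}.
\]
This remains informative when the abstraction is badly wrong on items of sufficiently small total price.

The proof is in the Appendix. It uses the equilibrium conditions through the following lemma. Put $\rho_i=\beta_i/\hat\beta_i$, $r_j^-=r_j/(1+\eps_j)$ and $r_j^+=r_j/(1-\eps_j)$, with $r_j^+=\infty$ if $\eps_j\ge1$. Let $A_i=\{j:\hat\beta_i\hat v_{ij}=\hat p_j\}$ be the set of best buys of buyer $i$ in the abstraction.

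\begin{lemma}\label{lem:flow}
If $x_{ij}>0$ then $r_j^-\le\rho_i$, and if $j\in A_i$ then $\rho_i\le r_j^+$. For every nondecreasing $f:[0,\infty]\to\mathbb R$,
\begin{equation}\label{eq:flow}
\sum_jp_jf(r_j^-)\le\sum_iB_if(\rho_i)\le\sum_j\hat p_jf(r_j^+).
\end{equation}
The same holds if each $\eps_j$ is replaced by a larger number.
\end{lemma}

\begin{proof}
If $x_{ij}>0$, then $p_j=\rho_i\hat\beta_iv_{ij}\le\rho_i(1+\eps_j)\hat p_j$. If $j\in A_i$, then $p_j\ge\rho_i\hat\beta_iv_{ij}\ge\rho_i(1-\eps_j)\hat p_j$. Now sum $f(r_j^-)\le f(\rho_i)$ with weights $p_jx_{ij}$, and sum $f(\rho_i)\le f(r_j^+)$ with weights $\hat p_j\hat x_{ij}$.
\end{proof}

\subsection{Which Price Errors Can Occur?}

Under a uniform error bound, Lemma~\ref{lem:flow} is the only constraint on the two price vectors. From here on, for $0<\eps<1$, we write
\[
\gamma=\ln\frac{1+\eps}{1-\eps}=2\eps+O(\eps^3).
\]

\begin{theorem}\label{thm:exact}
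Two positive probability vectors $p$ and $\hat p$ are the true and abstract prices of some instance with $\Err_\infty\le\eps$ if and only if
\begin{equation}\label{eq:dom}
p(r\ge e^\gamma t)\le\hat p(r\ge t)\qquad\text{for all }t>0 .
\end{equation}
In that case, for every integer $k$,
\begin{equation}\label{eq:mom}
\sum_j\hat p_jr_j^k\le e^{\gamma k(k-1)/2}.
\end{equation}
In particular, $\sum_j(p_j-\hat p_j)^2/\hat p_j\le2\eps/(1-\eps)$.
\end{theorem}

\begin{proof}
For necessity, apply \eqref{eq:flow} with every $\eps_j$ replaced by $\eps$ and with $f$ the indicator of $[t/(1-\eps),\infty]$.

Condition \eqref{eq:dom} says that $r$ under $\hat p$ stochastically dominates $e^{-\gamma}r$ under $p$. For sufficiency, the quantile coupling then gives a distribution $\pi$ on pairs $(j,l)$, with marginals $\hat p$ and $p$, such that $r_l\le e^\gamma r_j$ on its support. For each pair in the support, create a buyer with budget $\pi_{jl}$ who values only items $j$ and $l$. Her abstract values are $\hat p_j$ and $\hat p_l$. If $j\ne l$, her true values are $(1-\eps)\hat p_j$ and $(1+\eps)\hat p_l$. If $j=l$, her true value is $\hat p_j$. Spending everything on $j$ is optimal under $(\hat V,\hat p)$. Spending everything on $l$ is optimal under $(V,p)$, since $(1+\eps)/r_l\ge(1-\eps)/r_j$. Both markets clear, and $\Err_\infty\le\eps$.

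Finally, let $M_k=\sum_j\hat p_jr_j^k$, so that $\sum_jp_jr_j^k=M_{k+1}$. Stochastic dominance gives $e^{-\gamma k}M_{k+1}\le M_k$ for $k\ge0$, and the reverse inequality for $k<0$. Induction in both directions from $M_0=1$ proves \eqref{eq:mom}. The last claim is the case $k=2$.
\end{proof}

\subsection{Tightness of Bounds}

The first example shows that \eqref{eq:mom} is best possible for every $k$ and $\eps$, and that Theorem~\ref{thm:main} is optimal up to an absolute constant for every $q$.

\begin{example}\label{ex:gauss}
Take items $j=-h,\dots,h$ with $\hat p_j\propto e^{-\gamma j(j+1)/2}$ and $p_j=\hat p_{-j}$. Then $r_j=e^{\gamma j}$, $p_{j+1}=\hat p_j$ for $j<h$, and $p_{-h}=\hat p_h$. Apply the construction above to the pairs $(j,j+1)$ and $(h,-h)$. The substitution $j\mapsto j+k$ gives
\[
\sum_{j\in\mathbb Z}e^{-\gamma j(j+1)/2+\gamma kj}=e^{\gamma k(k-1)/2}\sum_{j\in\mathbb Z}e^{-\gamma j(j+1)/2},
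\]
so \eqref{eq:mom} tends to equality as $h\to\infty$.

Buyer $(j,j+1)$ has budget $\hat p_j$ and utility ratio $e^{-\gamma}\hat p_j/\hat p_{j+1}=r_j$. Let $h=\lceil1/\gamma\rceil$ and $\gamma\to0$. Under $\hat p$, the variable $j\sqrt\gamma$ converges in distribution to a standard normal $Z$. By Fatou's lemma, both left sides in Theorem~\ref{thm:main} are at least $(1-o(1))\sqrt\gamma\,\|Z\|_{2q}=\Omega(\sqrt{q\Err_q})$.
\end{example}

The example also rules out any bound on the allocation matrix. Under $V$, buyer $(h,-h)$ strictly prefers item $-h$ and buys all of it, which forces all other purchases. Thus $X$ is unique, and its support is disjoint from that of $\hat X$ for every $\eps>0$.

The second example shows that \eqref{eq:l1} is tight, including the factor $n$.

\begin{example}
Let $n$ be even and $0<\sigma\le1/4$. Split $n$ buyers with equal budgets into two halves and pair the halves up. The first half values an item $a$ at $1$, and the second half values an item $b$ at $1$. Each pair also shares an item priced at $2\sigma/n$ in both markets. Set $\hat p_a=p_b=\frac12-\sigma$ and $\hat p_b=p_a=\frac12$. In each market, choose each buyer's value for her shared item so that she is indifferent between her two items. The markets clear when the first half buys the shared items under $\hat V$ and the second half buys them under $V$. We have $\|\Delta V\|_{1,\infty}=8\sigma^2/(n(1-2\sigma))\le16\sigma^2/n$, and hence $\|p-\hat p\|_1=2\sigma\ge\frac12\sqrt{n\|\Delta V\|_{1,\infty}}$.
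\end{example}

\section{Representative Market Abstractions}

Kroer et al.\ shrink a market by merging buyers and items into $\hat n$ and $\hat m$ representatives. Their proportional lift is an EG equilibrium of a matrix $\hat V$ with at most $\hat n$ distinct rows and $\hat m$ distinct columns, up to scaling. We say that $\hat V$ has \emph{size at most $K$} if, up to scaling, it has at most $K$ distinct rows or at most $K$ distinct columns. Every $\hat V$, including one obtained by matrix completion, has size at most $\min\{n,m\}$.

\begin{theorem}[Every Price and Utility Is Preserved]\label{thm:worst}
Suppose $\Err_\infty\le\eps$, $\gamma\le1$, and $\hat V$ has size at most $K$. Let $N=1/\min_iB_i$ and
\[
\delta=\min\Big\{K\gamma,\ \sqrt{\gamma\ln(1+N^2\gamma)}+3\sqrt\gamma\Big\}.
\]
Then $|\ln r_j|\le\delta$ for every item and $|\ln z_i|\le\delta+\gamma$ for every buyer. In particular, the total welfare of $\hat X$ is within a factor $e^{\delta+\gamma}$ of that of $X$.
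\end{theorem}

The first term gives a linear relationship between valuation error and price error, with a constant that depends only on the abstraction. The second takes over when the abstraction is fine. Both are needed.

\begin{theorem}\label{thm:lower}
Let $2\le K\le n$ and $0<\gamma\le1$. There is an instance with $n$ equal budgets, an abstraction of size at most $K$, and $|\Delta v_{ij}|\le\eps\hat v_{ij}$ for all entries, in which some item $j$ and some buyer $i$ have
\[
\ln r_j=\ln z_i\ge\tfrac1{28}\min\Big\{K\gamma,\ \sqrt{\gamma\ln(1+n^2\gamma)}\Big\}.
\]
If $K=n$ and $n^2\gamma\ge1$, the right side can be replaced by $\sqrt{\gamma\ln(n^2\gamma)}-5\sqrt\gamma$.
\end{theorem}

Both theorems are proved in the Appendix. For equal budgets they match up to a constant over the whole range of parameters. Indeed, the term $3\sqrt\gamma$ is absorbed when $n^2\gamma\ge1$, and otherwise $K\gamma\le n\gamma=O(\sqrt{\gamma\ln(1+n^2\gamma)})$. For $K=n$ and $n^2\gamma\to\infty$, the leading constants match as well.

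Since $\hat V$ could itself be the true matrix, no procedure that sees only $\hat V$ can guarantee a log-price error below half the bound in Theorem~\ref{thm:lower}. Solving the abstraction is therefore an optimal way to estimate prices from $\hat V$, up to a constant factor in the worst case.

\section{Conclusion and Future Directions}

We have extended the abstraction theorem from LQFS properties to prices and utilities, with optimal rates. The size of the market does not affect the average error, and it affects the worst error only through the square root of a logarithm.

Several questions remain. Our results suggest choosing clusters to minimize $\Err_q$ in place of the Frobenius norm, and we do not know how well this can be done efficiently. The lower bounds do not apply to lifts that consult the true valuations, which may be able to do better. Finally, the Appendix extends the price bounds to homothetic gross substitutes, but the argument does not cover complements.

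\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bonnisseau JM, Florig M (2005) Boundary behaviour of equilibria for linear exchange economies. \emph{J. Convex Analysis} 12(2):465--476.

Chan THH, Xue Q (2024) Symmetric splendor: Unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition. arXiv:2406.17964.

Chen L, Ye Y, Zhang J (2007) A note on equilibrium pricing as convex optimization. \emph{WINE}.

Cheung YK, Hoefer M, Nakhe P (2018) Tracing equilibrium in dynamic markets via distributed adaptation. arXiv:1804.08017.

Christiansen AB, van der Hoog I, Rotenberg E (2024) Local density and its distributed approximation. arXiv:2411.12694.

Dang T, Halpern D, Makur A, Psomas A, Singh J, Verma P (2026) Fair division under inaccurate preferences. arXiv:2602.24169.

Eisenberg E, Gale D (1959) Consensus of subjective probabilities: The pari-mutuel method. \emph{Ann. Math. Statist.} 30(1):165--168.

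Gao Y, Kroer C (2020) Infinite-dimensional Fisher markets and tractable fair division. arXiv:2010.03025.

Ghosh S, Goldstein L (2011) Concentration of measures via size-biased couplings. \emph{Probab. Theory Related Fields} 149.

Kroer C, Peysakhovich A, Sodomka E, Stier-Moses NE (2019) Computing large market equilibria using abstractions. arXiv:1901.06230. Numbering follows the 2021 version.

Leipnik R (1981) The lognormal distribution and strong non-uniqueness of the moment problem. \emph{Theory Probab. Appl.} 26.

Liao L, Gao Y, Kroer C (2022) Statistical inference for Fisher market equilibrium. arXiv:2209.15422.

Megiddo N, Vazirani VV (2007) Continuity properties of equilibrium prices and allocations in linear Fisher markets. \emph{WINE}.

Moser J (1960) A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 13.

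Murray R, Kroer C, Peysakhovich A, Shah P (2020) Robust market equilibria with uncertain preferences. \emph{AAAI}.

Sawlani S, Wang J (2020) Near-optimal fully dynamic densest subgraph. \emph{STOC}.
\par}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $c(x)=\min\{x,2\}-1$, so that $d=|c|\le1$. For $x,\theta\ge0$, the number $\min\{\theta x,2\}$ lies between $\min\{x,2\}$ and $\theta\min\{x,2\}$. Hence
\begin{equation}\label{eq:clip}
|c(\theta x)-c(x)|\le2|\theta-1|,\qquad |d(\theta x)^2-d(x)^2|\le4|\theta-1| .
\end{equation}
Write $d_j=d(r_j)$. Taking $x=r_j^\pm$ and $\theta=1\mp\eps_j$ gives
\begin{equation}\label{eq:pm}
|c(r_j^\pm)-c(r_j)|\le2\eps_j,\qquad d(r_j^\pm)^2\le d_j^2+4\eps_j .
\end{equation}
Both inequalities hold trivially when $\eps_j\ge1$. Let $D=(\sum_j\hat p_jd_j^{2q})^{1/q}$ and $\Err=\Err_q$.

\paragraph{Prices.}
We must show $D\le49q\Err$. Take $f=\operatorname{sign}(c)|c|^{2q-1}$. This function is nondecreasing, $|f|\le1$, and $(x-1)f(x)\ge d(x)^{2q}$. Since $p_j=r_j\hat p_j$, inequality \eqref{eq:flow} yields
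\[
D^q\le\sum_j\hat p_j(r_j-1)f(r_j)\le\sum_j\hat p_jG_j,
\]
where
\[
G_j=r_j\big(f(r_j)-f(r_j^-)\big)+\big(f(r_j^+)-f(r_j)\big).
\]
If $r_j\ge2(1+\eps_j)$, all three values of $f$ equal $1$ and $G_j=0$. Otherwise there are two cases.
\begin{itemize}
\item If $q\eps_j\ge1/4$, then $G_j\le2r_j+2\le6+4\eps_j\le28q\eps_j\le7(4q\eps_j)^q$.
\item If $q\eps_j<1/4$, then $r_j+1\le7/2$. By \eqref{eq:pm} and the mean value theorem, each of the two differences in $G_j$ is at most $2\eps_j(2q-1)(d_j^2+4\eps_j)^{q-1}$. So $G_j\le14q\eps_j(d_j^2+4\eps_j)^{q-1}$.
\end{itemize}
Summing over items and applying the inequalities of H\"older and Minkowski,
\[
D^q\le14q\Err\,(D+4\Err)^{q-1}+7(4q\Err)^q .
\]
If $D>49q\Err$, dividing by $D^q$ gives the contradiction
\[
1\le\tfrac27\big(1+\tfrac4{49q}\big)^{q-1}+7\big(\tfrac4{49}\big)^q\le\tfrac27e^{4/49}+\tfrac47<1 .
\]

\paragraph{Utilities.}
The right inequality in \eqref{eq:flow}, with $f=\max\{c,0\}^{2q}$, together with \eqref{eq:pm} gives
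\[
\sum_{i:\rho_i>1}B_id(\rho_i)^{2q}\le\sum_j\hat p_j(d_j^2+4\eps_j)^q .
\]
The left inequality, with $f=-\max\{-c,0\}^{2q}$, gives
\[
\sum_{i:\rho_i<1}B_id(\rho_i)^{2q}\le\sum_{j:r_j<1+\eps_j}\hat p_jr_j\,d(r_j^-)^{2q}\le\sum_j\hat p_j(d_j^2+5\eps_j)^q .
\]
The last step uses $r_j\le(1+\eps_j)^q$ and $(1+\eps_j)d(r_j^-)^2\le d(r_j^-)^2+\eps_j$. Adding the two bounds,
\[
\Big(\sum_iB_id(\rho_i)^{2q}\Big)^{1/q}\le2(D+5\Err)\le108q\Err .
\]
Finally, $z_i=\theta_i\rho_i$ with $\theta_i=u_i(\hat x_i)/\hat u_i(\hat x_i)$. Since $\hat u_i(\hat x_i)=B_i/\hat\beta_i$,
\begin{equation}\label{eq:theta}
|\theta_i-1|\le\sum_j\frac{\hat p_j\hat x_{ij}}{B_i}\,\eps_j .
\end{equation}
Jensen's inequality gives $\sum_iB_i|\theta_i-1|^q\le\Err^q$. By \eqref{eq:clip}, $d(z_i)^2\le d(\rho_i)^2+4|\theta_i-1|$. Therefore $(\sum_iB_id(z_i)^{2q})^{1/q}\le112q\Err\le11^2q\Err$. \qed

\subsection{Proofs of Other Theorems}

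\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Define the \emph{level} of buyer $i$ as $\ell_i=\min_{j\in A_i}\ln r_j$. Buyers with proportional rows of $\hat V$ have the same set $A_i$. Items with proportional columns belong to the same sets $A_i$, because $\hat p_j=\max_i\hat\beta_i\hat v_{ij}$. In either case there are at most $K$ distinct levels. The definition of $\ell_i$ and Lemma~\ref{lem:flow} give
\begin{equation}\label{eq:levels}
\hat x_{ij}>0\ \Rightarrow\ \ln r_j\ge\ell_i,\qquad x_{ij}>0\ \Rightarrow\ \ln r_j\le\ell_i+\gamma .
\end{equation}
Comparing the money spent by a set of buyers with the prices of the items they can buy, we get for every $t>0$
\begin{align*}
B(\ell\ge t)&\le\hat p(\ln r\ge t)\le e^{-t}p(\ln r\ge t)\le e^{-t}B(\ell\ge t-\gamma),\\
B(\ell\le-t-\gamma)&\le p(\ln r\le-t)\le e^{-t}\hat p(\ln r\le-t)\le e^{-t}B(\ell\le-t).
\end{align*}
Thus both vectors $a=\ell$ and $a=-\ell-\gamma$ satisfy
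\begin{equation}\label{eq:growth}
B(a\ge t-\gamma)\ge e^tB(a\ge t)\qquad\text{for all }t>0.
\end{equation}
Every item is sold in both markets, so \eqref{eq:levels} gives $\min_i\ell_i\le\ln r_j\le\max_i\ell_i+\gamma$. For the price bound it suffices to show, for either vector $a$, that $T=\max_ia_i$ satisfies $T+\gamma\le\delta$.

This is clear if $T\le0$. Otherwise let $h=\lceil T/\gamma\rceil$, so that $T+\gamma\le(h+1)\gamma$. Put $W_k=B(a\ge T-k\gamma)>0$. Since $T>(h-1)\gamma$, inequality \eqref{eq:growth} gives
\[
W_{k+1}>e^{(h-1-k)\gamma}\,W_k\qquad(0\le k<h).
\]
In particular $W_0<\dots<W_h$. There are therefore at least $h+1$ levels, and $(h+1)\gamma\le K\gamma$. Each step adds a buyer, so also $W_k\ge(k+1)/N$.

Let $s=\lceil\gamma^{-1/2}\rceil$, and note that $(s+1)\gamma\le3\sqrt\gamma$. If $h\le s$ we are done. If $h>s$, multiplying the inequalities for $k=s-1,\dots,h-1$ gives
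\[
1\ge W_h\ge\frac sN\,e^{\gamma(h-s)^2/2}.
\]
Hence $(h-s)\gamma\le\sqrt{\gamma\ln(N^2\gamma)}$, and adding $(s+1)\gamma$ completes the price bound.

Lemma~\ref{lem:flow} now gives $e^{-\delta}/(1+\eps)\le\rho_i\le e^\delta/(1-\eps)$. By \eqref{eq:theta}, $|\theta_i-1|\le\eps$. So $z_i=\theta_i\rho_i$ satisfies $|\ln z_i|\le\delta+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Chain markets.} Consider positive integers $n_k$ with sum $n$ and numbers $r_k>0$, for $-L\le k\le h$. Put $F_k=\sum_{l>k}n_l(r_l-1)$, and suppose that
\begin{equation}\label{eq:chain}
1\le\frac{r_{k+1}}{r_k}\le e^\gamma\quad\text{and}\quad 0\le F_k\le n_k\quad(-L\le k<h),\qquad F_{-L-1}=0 .
\end{equation}
Create items with $\hat p_k=n_k/n$ and $p_k=r_k\hat p_k$, and $n_k$ buyers of type $k$. Type $h$ values only item $h$, with no error. Type $k<h$ values only the items $j\in\{k,k+1\}$, with abstract value $\hat p_j$ and true value $2p_j/(r_k+r_{k+1})$. The relative error is $(r_{k+1}-r_k)/(r_{k+1}+r_k)\le\eps$.

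In both markets, each buyer is indifferent between her items. Under $\hat V$, let type $k$ buy item $k$. Under $V$, let type $k$ spend a total of $F_k/n$ on item $k+1$ and the rest on item $k$. Item $k$ then collects $(n_k-F_k+F_{k-1})/n=p_k$. So both are EG equilibria, and a buyer of type $h$ has $z_i=r_h$.

\emph{A chain with $r_h=e^{\gamma h}$.} Fix $h\ge1$, and let $P=e^{\gamma h(h+1)/2}$, $g=\min\{h,\lceil\gamma^{-1/2}\rceil\}$ and $L=4g$. For $k=h,h-1,\dots,0$ in turn, set $r_k=e^{\gamma k}$ and $n_k=\lfloor F_k\rfloor+1$. Then $F_h=0$ and $F_{k-1}+1\le e^{\gamma k}(F_k+1)$, so
\[
F_k<n_k\le F_k+1\le Pe^{-\gamma k(k+1)/2}.
\]
For $1\le k\le L$, set $n_{-k}=n_0$ and $r_{-k}=e^{-\tau k}$, where $\tau\in[0,\gamma]$ solves $\sum_{k=1}^L(1-e^{-\tau k})=F_0/n_0$. A solution exists because the sum vanishes at $\tau=0$, while at $\tau=\gamma$ concavity shows that it is at least
\[
\tfrac L2(1-e^{-\gamma L})\ge\min\{g,4\gamma g^2\}\ge\min\{1,2\gamma h^2\}\ge\min\{1,P-1\}\ge F_0/n_0 .
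\]
Here we used $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, and $e^y-1\le2y$ for $0\le y\le1$. As $k$ decreases, $F_k$ falls from $F_{-1}=F_0<n_0$ to $F_{-L-1}=0$, so \eqref{eq:chain} holds.

The chain has at most $6h$ types. Since $\sum_{k=1}^he^{-\gamma k^2/2}\le\min\{h,\sqrt{\pi/(2\gamma)}\}\le2g$, it has at most $(1+2g+4g)P\le7gP$ buyers. Adding further buyers of type $0$ changes no $F_k$, because $r_0=1$. Hence the error $\gamma h$ is attained whenever $7gP\le n$ and $6h\le K$. The second condition is unnecessary if $K=n$.

\emph{Choice of $h$.} Let $y=n^2\gamma$, $H=\sqrt{\ln(1+y)/\gamma}$ and $h=\lfloor\min\{K,H\}/7\rfloor$. If $h\ge1$, then $7g\le H$ and $P\le e^{\gamma h^2}\le(1+y)^{1/4}$. The inequality $\ln(1+y)\le y/\sqrt{1+y}$ now gives $7gP\le n$. The error is $\gamma h\ge\gamma\min\{K,H\}/14$.

If $h=0$, then $\min\{K,H\}<7$, and an error of $\gamma/4$ suffices. Use the chain with two types, $n_1=1$, $n_0=n-1$ and $r_1=e^\gamma r_0=n/(1+(n-1)e^{-\gamma})$. It satisfies \eqref{eq:chain}, and $1/r_1\le(1+e^{-\gamma})/2\le1-\gamma/4$.

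For the last claim we may assume $\ln y>25$, since otherwise the stated bound is not positive. Take $h=\lfloor\sqrt{\ln(y/196)/\gamma}\rfloor-1\ge1$. Then $7gP\le14\gamma^{-1/2}e^{\gamma(h+1)^2/2}\le n$, and
\[
\gamma h\ge\sqrt{\gamma\ln(y/196)}-2\gamma\ge\sqrt{\gamma\ln y}-5\sqrt\gamma .\qedhere
\]
\end{proof}

\subsection{Quasi-Linear Variant}

Now let utility be $v_i\cdot x_i+B_i-p\cdot x_i$. The equilibrium conditions change in two ways: $\beta_i\le1$, and $p\cdot x_i\le B_i$ with equality if $\beta_i<1$ (Chen et al.\ 2007). Equilibrium utility is still $B_i/\beta_i$. In $z_i$, each bundle is paid for at the prices of its own market. Then \emph{Theorem~\ref{thm:main} holds as stated, and Theorem~\ref{thm:worst} holds with $K+1$ in place of $K$.}

To see this, note that a buyer who keeps money under $V$ has $\beta_i=1$ and thus $\rho_i\ge1$. Likewise, a buyer who keeps money under $\hat V$ has $\hat\beta_i=1$ and thus $\rho_i\le1$. So \eqref{eq:flow} remains true whenever $f(1)=0$. This covers every $f$ in the proof of Theorem~\ref{thm:main}, and that proof does not need prices to sum to $1$.

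For Theorem~\ref{thm:worst}, treat unspent money as an item $0$ with $r_0=1$, and put $0\in A_i$ when $\hat\beta_i=1$. The first sentence of Lemma~\ref{lem:flow} and the implications \eqref{eq:levels} then hold for item $0$ too, and there are at most $K+1$ levels. Item $0$ lies in none of the sets $\{\ln r\ge t\}$ and $\{\ln r\le-t\}$ with $t>0$, so the rest of the proof is unchanged.

\subsection{Gross Substitutes Variant}

Suppose each $\hat u_i$ is homothetic, with a single-valued demand that exhausts the budget and satisfies weak gross substitutability. Let $u_i(x)=\hat u_i(a_{i1}x_1,\dots,a_{im}x_m)$ with $|a_{ij}-1|\le\eps_j<1$, and define $\Err_q$ from these $\eps_j$. Then \emph{any positive equilibrium prices $p$ and $\hat p$ satisfy the price bound of Theorem~\ref{thm:main}, and they satisfy \eqref{eq:dom} and \eqref{eq:mom} if $\Err_\infty\le\eps$.}

At prices $p$, the true buyer $i$ spends as the abstract buyer would at prices $p'_j=p_j/a_{ij}$. Fix $t>0$ and let $S=\{j:p'_j\ge t\hat p_j\}$. By homotheticity, the abstract buyer spends the same amounts at $t\hat p$ as at $\hat p$. Move from $t\hat p$ to $p'$ by first raising the prices in $S$ and then lowering the others. The first step does not reduce her spending outside $S$, and the second does not increase her spending on $S$. So she spends no more on $S$ at $p'$ than at $\hat p$.

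Since $\{r^-\ge t\}\subseteq S\subseteq\{r^+\ge t\}$, summing over buyers gives $p(r^-\ge t)\le\hat p(r^+\ge t)$ for all $t$. This implies that the left side of \eqref{eq:flow} is at most the right side, which is all that the price bounds use.

\end{document}
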